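\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}

\begin{document}

\title{Convolutions on Compact Groups\\ Within One Bit of Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two distributions on a compact group are given, each with divergence less
than one bit from the Haar probability measure. The largest possible
divergence of their convolution, over all compact groups, is determined
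exactly: it is the value given by Mrs.\ Gerber's Lemma for the group with two
elements. For non-uniform factors, equality holds only if both densities are
constant on the cosets of a common subgroup of index two. For fixed values of
the two divergences this characterization is stable, with optimal exponent and
a constant that does not depend on the group. Below one bit we also obtain the
exact worst case for any number of convolutions and the best lower bound on
the density of a convolution square.
\end{abstract}

\section{Introduction}

It is classical that convolution on a compact group $G$ moves a distribution
towards the Haar probability measure $U$. If $D(P)=D(P\Vert U)$ denotes the
information divergence from $P$ to $U$, then convexity gives
\begin{equation}\label{trivial}
D(P\ast Q)\leq \min\{D(P),D(Q)\}.
\end{equation}
The uniform distribution on a subgroup of index two has divergence one bit and
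is idempotent, so at this level nothing more can be said in general.
Harremo\"es \cite[Section 6]{Har} noticed that the situation changes
immediately below one bit. On any compact group, $D(P)<1$ bit forces the
density of $P\ast P$ to be bounded away from zero, and $D(P^{\ast n})$ then
decreases exponentially. The constants in his argument depend on the shape of
$P$. Here we ask what the number $D(P)$ alone guarantees. Given $D(P)$ and
$D(Q)$ below one bit, and no information about the group, how large can
$D(P\ast Q)$ be?

We use natural logarithms, so one bit is $\log 2$. For $|x|\leq1$ put
\begin{equation}\label{phi}
\phi(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x)
=\sum_{k=1}^{\infty}\frac{x^{2k}}{2k(2k-1)}.
\end{equation}
This function increases from $0$ to $\log 2$ on $[0,1]$, and
$\phi'=\artanh$. If $D(P)\leq\log2$ we call $\beta(P)=\phi^{-1}(D(P))\in[0,1]$
the \emph{bias} of $P$.

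\begin{example}\label{sign}
A \emph{sign character} is a continuous homomorphism $\chi$ from $G$ onto
$\{\pm1\}$. Its kernel is an open subgroup of index two. The determinant on
$O(2)$ is one, and so is the sign of the permutation that a rotation of a cube
induces on the four diagonals. For $A,B\in[0,1]$ the densities $1+A\chi$ and
$1+B\chi$ have biases $A$ and $B$. Their convolution $1+AB\chi$ has bias $AB$.
\end{example}

\begin{example}
The group $SO(2)$ has no sign character. For small $c>0$ the density
$1+c\cos x$ has bias $\beta\approx c/\sqrt2$. Its convolution square
$1+\frac{c^2}{2}\cos x$ has bias approximately $\beta^2/\sqrt2$.
\end{example}

We shall prove that Example \ref{sign} is the worst case. On every compact
group, commutative or not,
\begin{equation}\label{mainineq}
\beta(P\ast Q)\leq\beta(P)\,\beta(Q)\qquad\text{whenever }D(P),D(Q)\leq\log2 .
\end{equation}
For fixed biases in $(0,1)$ we also show that a pair that nearly attains the
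bound is close to Example \ref{sign}, up to signs. In particular, near
equality forces the group to have a subgroup of index two.

For two-element groups the relevant function was studied by Wyner and Ziv
\cite{WZ}, whose result is known as Mrs.\ Gerber's Lemma. The closest earlier
work is that of Jog and Anantharam \cite{JA}. They found the minimal entropy of
a sum on groups of order $2^n$ at all entropy levels, and their result contains
(\ref{mainineq}) for those groups. Their induction needs a chain of subgroups
of index two, and a disproof of their convexity conjecture for general finite
abelian groups is reported in \cite{Disproof}. In side-channel analysis the
result for order $2^n$ was used in \cite{Beg} to remove a factor depending on
the order of the group from the bounds of \cite{MRS}. For connected compact
abelian groups, Gavalakis, Kontoyiannis, Sriramu and Wagner
\cite[Theorem 1.4]{GKSW} improved (\ref{trivial}) by a factor that depends only
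on the divergences. Their theorem covers all finite divergences, but the factor
is never smaller than $1-10^{-4}$. On the circle, Kesal \cite{Kesal} has bounds
that become sharp when the divergences tend to infinity. See \cite{JS,Har} for
the earlier theory of convergence in divergence.

Our method is to fold the decreasing rearrangement of a density at its median.
The two halves then act as the cosets of a subgroup of index two, whether or
not such a subgroup exists. This produces an error term, and the main work is
to show that the part of the divergence that is not seen by the two halves
pays for it.

The paper is arranged as follows. Section \ref{SecTwo} contains three lemmas
about the group with two elements. The folded rearrangement is introduced in
Section \ref{SecRearr}, and (\ref{mainineq}) is proved in Section
\ref{SecMain}. Equality and stability are treated in Section \ref{SecStab}, and
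repeated convolutions and lower bounds on densities in Section \ref{SecRate}.
A discussion, including Latin squares, closes the paper.

\section{The group with two elements\label{SecTwo}}

A function on the two-element group is a \emph{pair} $\pp=(p_+,p_-)$. It is
called positive if both entries are positive. We write
\[
p_0=\frac{p_++p_-}{2},\qquad p_1=\frac{p_+-p_-}{2},\qquad
(\pp\ast\qq)_\pm=\frac{p_+q_\pm+p_-q_\mp}{2},
\]
so that $(\pp\ast\qq)_i=p_iq_i$ for $i=0,1$. For numbers we put
\[
L(u,v)=u\log\frac uv-u+v,\qquad
d(x\Vert c)=\phi(x)-\phi(c)-\phi'(c)(x-c).
\]
The function $d(\cdot\Vert c)$ is convex and decreases on $[-1,c]$. Since
$\phi''\geq1$, it satisfies $d(x\Vert c)\geq(x-c)^2/2$. For positive pairs we
put
\begin{gather*}
L(\pp,\qq)=\frac{L(p_+,q_+)+L(p_-,q_-)}{2},\qquad
\Phi(\pp)=p_0\,\phi\Big(\frac{p_1}{p_0}\Big),\\
\Delta(\pp,\qq)=p_0\,d\Big(\frac{p_1}{p_0}\Big\Vert\frac{q_1}{q_0}\Big)
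=\Phi(\pp)-\nabla\Phi(\qq)\cdot\pp\geq0 .
\end{gather*}
The function $\Phi$ is homogeneous of degree one and extends continuously to
non-negative pairs. Direct calculation gives the chain rules
\begin{equation}\label{chain}
\frac{p_+\log p_++p_-\log p_-}{2}=p_0\log p_0+\Phi(\pp),\qquad
L(\pp,\qq)=L(p_0,q_0)+\Delta(\pp,\qq).
\end{equation}
Two more functions will be used throughout:
\[
\lambda(x)=\frac{2x^2}{1+x^2},\qquad m_y(x)=\frac{y\,\phi'(xy)}{\phi'(x)}.
\]
Note that $\lambda$ increases on $[0,1]$. The first lemma is due to Wyner and
Ziv \cite{WZ}. We include a proof because we need its strict form.

\begin{lemma}\label{MGL}
For $x,y\in(0,1)$ we have $m_y'(x)<0$. For each $y\in[0,1]$ the function
$s\mapsto\phi(y\,\phi^{-1}(s))$ is concave on $[0,\log2]$.
\end{lemma}

\begin{proof}
The function
\[
w(x)=\frac{\phi'(x)}{x\phi''(x)}=\frac{(1-x^2)\artanh x}{x}
=1-\sum_{k=1}^\infty\frac{2x^{2k}}{4k^2-1}
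\]
is positive and strictly decreasing on $(0,1)$. Hence
$x\,(\log m_y)'(x)=1/w(xy)-1/w(x)<0$. The derivative of
$\phi(y\,\phi^{-1}(s))$ is $m_y(\phi^{-1}(s))$, which gives concavity. The
cases $y=0$ and $y=1$ are trivial.
\end{proof}

The next lemma says how large an error we can afford.

\begin{lemma}\label{afford}
The function $S(x,y)=m_y(x)/\lambda(y)+m_x(y)/\lambda(x)$ is greater than $1$
on $(0,1)^2$. Let $0<a\leq A<1$ and $0<b\leq B<1$, and put
\begin{equation}\label{eps}
\varepsilon=\min\big\{\lambda(a)(\phi(B)-\phi(b)),\
\lambda(b)(\phi(A)-\phi(a))\big\}.
\end{equation}
Then $\phi(AB)-\phi(ab)\geq\kappa\varepsilon$, where $\kappa>1$ is the minimum
of $S$ on $[a,A]\times[b,B]$.
\end{lemma}

\begin{proof}
We have
\[
m_y(x)=y^2\,\frac{1-x^2}{1-x^2y^2}\cdot\frac{w(xy)}{w(x)}
>y^2\,\frac{1-x^2}{1-x^2y^2},
\]
and therefore
\[
S(x,y)>\frac{(1+y^2)(1-x^2)+(1+x^2)(1-y^2)}{2(1-x^2y^2)}=1 .
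\]
For $0\leq t\leq\varepsilon$ define $a_t\in[a,A]$ and $b_t\in[b,B]$ by
$\phi(a_t)=\phi(a)+t/\lambda(b)$ and $\phi(b_t)=\phi(b)+t/\lambda(a)$. Then
\[
\frac{d}{dt}\phi(a_tb_t)=\frac{m_{b_t}(a_t)}{\lambda(b)}
+\frac{m_{a_t}(b_t)}{\lambda(a)}\geq S(a_t,b_t)\geq\kappa .
\]
Integrate, and use $a_\varepsilon b_\varepsilon\leq AB$.
\end{proof}

The third lemma is the local form of our main estimate. The function $\lambda$
appears again, now as an upper bound on the error.

\begin{lemma}\label{local}
Let $\pp,\bar\pp,\qq,\bar\qq$ be positive pairs with
$\bar p_+\geq p_+\geq p_-\geq\bar p_-$ and
$\bar q_+\geq q_+\geq q_-\geq\bar q_-$. Put
\[
\kk=\pp\ast\bar\qq+\bar\pp\ast\qq-\pp\ast\qq,\qquad
\Sigma=\Delta(\pp\ast\bar\qq,\bar\pp\ast\bar\qq)
+\Delta(\bar\pp\ast\qq,\bar\pp\ast\bar\qq).
\]
Then $\kk$ is positive and
\[
L(\kk,\bar\pp\ast\bar\qq)\leq\Sigma
+\bar p_0\,\lambda(\bar p_1/\bar p_0)\,L(q_0,\bar q_0).
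\]
\end{lemma}

\begin{proof}
Both sides are homogeneous of degree one in $(\pp,\bar\pp)$ and in
$(\qq,\bar\qq)$, so we may assume $\bar p_0=\bar q_0=1$. Put $a=\bar p_1$,
$b=\bar q_1$, $c=ab$, and
\[
x=1-p_0,\quad x'=a-p_1,\qquad y=1-q_0,\quad y'=b-q_1 .
\]
The hypotheses say that $|x|\leq x'\leq a<1$ and $|y|\leq y'\leq b<1$. We have
$k_0=1-xy>0$ and $k_1=c-x'y'$. The ratios
\[
\xi=\frac{a-x'}{1-x},\qquad\eta=\frac{b-y'}{1-y},\qquad
\zeta=\frac{c-x'y'}{1-xy}
\]
satisfy $0\leq\xi\leq a$, $0\leq\eta\leq b$ and $\zeta\leq c$.

Let $\nu$ be the mean of $\xi b$ and $a\eta$ with weights $1-x$ and $1-y$.
Since $\kk+\pp\ast\qq=\pp\ast\bar\qq+\bar\pp\ast\qq$, the number $\nu$ is also
the mean of $\zeta$ and $\xi\eta$ with weights $1-xy$ and $(1-x)(1-y)$. Now
$0\leq\xi\eta\leq\nu$, so $0\leq\nu\leq\zeta\leq c$. In particular $\kk$ is
positive and $d(\zeta\Vert c)\leq d(\nu\Vert c)$. By convexity,
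\begin{align*}
\Sigma&=(1-x)\,d(\xi b\Vert c)+(1-y)\,d(a\eta\Vert c)
\geq(2-x-y)\,d(\nu\Vert c)\\
&\geq(1-xy)\,d(\zeta\Vert c)+(1-x)(1-y)\,d(\nu\Vert c).
\end{align*}
By (\ref{chain}) we have
$L(\kk,\bar\pp\ast\bar\qq)=L(1-xy,1)+(1-xy)\,d(\zeta\Vert c)$. It therefore
suffices to prove
\begin{equation}\label{rest}
L(1-xy,1)\leq(1-x)(1-y)\,d(\nu\Vert c)+\lambda(a)\,L(1-y,1).
\end{equation}
For $|u|<1$ we shall use the expressions
\[
L(1-u,1)=u^2\int_0^1\frac{1-s}{1-su}\,ds=\sum_{n=2}^\infty\frac{u^n}{n(n-1)}.
\]

Suppose first that $x$ and $y$ are not both negative. For $s\in[0,1]$ the
ratio $(1-sy)/(1-sxy)$ is at most $1$ if $y\geq0$, and at most $2/(1+x)$ if
$y<0\leq x$. In both cases it is at most $2/(1+x^2)$. The integral expression
gives $L(1-xy,1)\leq\lambda(|x|)\,L(1-y,1)$, and (\ref{rest}) follows.

Suppose next that $x,y<0$, and put $z=xy$. Then $\xi\leq a-|x|$, so
$c-\xi b\geq b|x|\geq z$. In the same way $c-a\eta\geq z$, and hence
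$c-\nu\geq z$. Since $\sum_{n\geq3}1/(n(n-1))=1/2$, the series gives
\[
L(1-z,1)\leq(1+z)\frac{z^2}{2}\leq(1-x)(1-y)\,d(\nu\Vert c).
\]
This proves (\ref{rest}) in the remaining case.
\end{proof}

\section{Folded rearrangements\label{SecRearr}}

From now on $G$ is a compact Hausdorff group and densities are taken with
respect to $U$. The convolution of two functions is
$f\ast g(z)=\int f(x)g(x^{-1}z)\,dU(x)$. For an integrable $f\geq0$, let
$f^\downarrow$ be the non-increasing function on $(0,1)$ with the same
distribution as $f$. Recall that $\int_0^cf^\downarrow$ and
$\int_{1-c}^1f^\downarrow$ are the maximum and the minimum of
$\int\gamma f\,dU$ over all $\gamma:G\to[0,1]$ with $\int\gamma\,dU=c$. This
holds for finite groups as well.

\begin{definition}
The \emph{folded rearrangement} of $f$ is the pair-valued function
\[
\ff(r)=(f_+(r),f_-(r))=\big(f^\downarrow(r/2),\,f^\downarrow(1-r/2)\big),
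\qquad 0<r<1 .
\]
For any function $u$ on $(0,1)$, its running mean is
$\bar u(r)=\frac1r\int_0^ru(s)\,ds$.
\end{definition}

Monotonicity gives $\bar f_+\geq f_+\geq f_-\geq\bar f_-$, which is the
ordering required in Lemma \ref{local}.

Let $f$ be the density of a distribution $P$ with $D(P)<\infty$. Then $f_0$ is
a probability density on $(0,1)$. We regard $\xi=f_1/f_0\in[0,1]$ as a random
variable under this density and call it the \emph{local bias} of $P$. By
(\ref{chain}),
\begin{equation}\label{split}
D(P)=E[\phi(\xi)]+\int_0^1f_0\log f_0\,dr ,
\end{equation}
and both terms are non-negative.

\begin{example}\label{folded}
For the density $1+c\cos x$ on $SO(2)$, with $0\leq c\leq1$, we get $f_0=1$ and
$\xi(r)=c\cos(\pi r/2)$, so the second term of (\ref{split}) vanishes. For the
uniform distribution on an open subgroup of index $k\geq2$ we get $\xi=1$, and
(\ref{split}) reads $\log k=\log2+\log(k/2)$.
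\end{example}

Entropies of sums have been bounded by rearrangement and majorization on
Euclidean spaces \cite{WM} and on groups of prime order \cite{MWW}. A
majorization bound that uses only cancellation appears in \cite{Inj}. The
version below is linear in each of the two rearrangements. We call a density
\emph{simple} if it takes finitely many values, all of them positive.

\begin{lemma}\label{major}
Let $P$ and $Q$ have simple densities $f$ and $g$. Put
$\kk=\ff\ast\bar\gb+\bar\ff\ast\gb-\ff\ast\gb$, where the convolutions of pairs
are taken for each $r$, and
\begin{equation}\label{h}
\hh(r)=r\,\kk(r)+\int_r^1\ff(s)\ast\gb(s)\,ds .
\end{equation}
Then $\hh$ is positive, its running mean is
\begin{equation}\label{hbar}
\bar\hh(r)=r\,\bar\ff(r)\ast\bar\gb(r)+\int_r^1\ff(s)\ast\gb(s)\,ds ,
\end{equation}
and
\[
D(P\ast Q)\leq\frac12\int_0^1(h_+\log h_++h_-\log h_-)\,dr .
\]
\end{lemma}

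\begin{proof}
Positivity follows from Lemma \ref{local}. To verify (\ref{hbar}), multiply
its right side by $r$ and differentiate, using $(r\bar\ff)'=\ff$ and
$(r\bar\gb)'=\gb$.

We claim that for $\gamma:G\to[0,1]$ with $\int\gamma\,dU=c\in(0,1/2]$,
\begin{equation}\label{sandwich}
\bar h_-(2c)\leq\frac1c\int\gamma\cdot(f\ast g)\,dU\leq\bar h_+(2c).
\end{equation}
The function $f$ is a non-negative combination of indicators of nested sets,
and $\ff$ is the same combination of their folded rearrangements. The same
holds for $g$. Since (\ref{hbar}) is bilinear, it is enough to prove
(\ref{sandwich}) when $f$ and $g$ are indicators of sets, say of measures $p$
and $q$, with $\bar\hh$ defined by (\ref{hbar}).

If $f$ is replaced by $1-f$, then $f_\pm$ becomes $1-f_\mp$ and $\bar h_\pm$
becomes $q-\bar h_\mp$. The middle term of (\ref{sandwich}) becomes $q$ minus
itself. Thus (\ref{sandwich}) is unchanged when the first set is replaced by
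its complement, and likewise for the second set. We may therefore assume
$p,q\leq1/2$. Then $\bar h_-=0$ and
\[
c\,\bar h_+(2c)=\min\{c,p\}\min\{c,q\}+c\,(\min\{p,q\}-c)^+
=\min\{pq,\,pc,\,qc\}.
\]
Now (\ref{sandwich}) follows from $0\leq f\ast g\leq\min\{p,q\}$ and
$\int f\ast g\,dU=pq$.

Return to the given densities, and unfold $\hh$ by putting $H(t)=h_+(2t)$ for
$t<1/2$ and $H(t)=h_-(2-2t)$ for $t>1/2$. Then $\int_0^1H=\bar h_0(1)=1$. The
two halves of (\ref{sandwich}) give
$\int_0^c(f\ast g)^\downarrow\leq\int_0^cH\leq\int_0^cH^\downarrow$ for all
$c\in[0,1]$, with equality at $c=1$. By the majorization theorem of Hardy,
Littlewood and P\'olya \cite{HLP}, the integral of a continuous convex function
of $f\ast g$ is at most the integral of the same function of $H$. Apply this to
$u\log u$.
\end{proof}

\section{Divergence of a convolution\label{SecMain}}

The following estimate holds at all finite levels of divergence.

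\begin{proposition}\label{key}
Let $P$ and $Q$ be distributions on $G$ with finite divergences. Let $\xi$ and
$\eta$ be their local biases, taken independent, and define $a,b\in[0,1]$ by
$\phi(a)=E[\phi(\xi)]$ and $\phi(b)=E[\phi(\eta)]$. Then
\[
D(P\ast Q)\leq E[\phi(\xi\eta)]
+\min\big\{\lambda(a)(D(Q)-\phi(b)),\ \lambda(b)(D(P)-\phi(a))\big\}.
\]
\end{proposition}

\begin{proof}
Assume first that the densities $f$ and $g$ are simple. Let $u$ be a bounded
positive function on $(0,1)$ whose running mean is bounded away from zero. Then
$(r\,\bar u\log\bar u)'=u\log u-L(u,\bar u)$ almost everywhere, so
\begin{equation}\label{flow}
\int_0^1u\log u\,dr=\bar u(1)\log\bar u(1)+\int_0^1L(u,\bar u)\,dr .
\end{equation}
We apply this to $h_+$ and $h_-$. Since $\bar h_0(1)=1$, Lemma \ref{major} and
(\ref{chain}) give
\[
D(P\ast Q)\leq\Phi(\bar\hh(1))+\int_0^1L(\hh,\bar\hh)\,dr .
\]
The function $t\mapsto L(u+t,v+t)$ is non-increasing, because its derivative
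has the form $\log\rho+1-\rho$. We may therefore drop the integral that is
common to (\ref{h}) and (\ref{hbar}), which gives
$L(\hh,\bar\hh)\leq r\,L(\kk,\bar\ff\ast\bar\gb)$. Lemma \ref{local} now yields
\begin{equation}\label{three}
D(P\ast Q)\leq\Phi(\bar\hh(1))+\int_0^1r\,\Sigma\,dr
+\int_0^1r\bar f_0\,\lambda(\bar f_1/\bar f_0)\,L(g_0,\bar g_0)\,dr ,
\end{equation}
where $\Sigma=\Delta(\ff\ast\bar\gb,\bar\ff\ast\bar\gb)
+\Delta(\bar\ff\ast\gb,\bar\ff\ast\bar\gb)$.

To bound the first two terms we introduce the Lipschitz function
\begin{align*}
J(r)={}&r^2\,\Phi\big(\bar\ff(r)\ast\bar\gb(r)\big)
+r\int_r^1\Big[\Phi\big(\bar\ff(r)\ast\gb(s)\big)
+\Phi\big(\ff(s)\ast\bar\gb(r)\big)\Big]ds\\
&+\int_r^1\!\!\int_r^1\Phi\big(\ff(s)\ast\gb(t)\big)\,ds\,dt .
\end{align*}
It satisfies $J(1)=\Phi(\bar\hh(1))$ and $J(0+)=E[\phi(\xi\eta)]$. Since $\Phi$
is homogeneous and $\nabla\Phi(\qq)\cdot\pp=\Phi(\pp)-\Delta(\pp,\qq)$, we have
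almost everywhere
\begin{gather*}
\frac{d}{dr}\big[r^2\,\Phi(\bar\ff\ast\bar\gb)\big]
=r\,\Phi(\ff\ast\bar\gb)+r\,\Phi(\bar\ff\ast\gb)-r\,\Sigma ,\\
\frac{d}{dr}\big[r\,\Phi(\bar\ff\ast\qq)\big]\leq\Phi(\ff\ast\qq),\qquad
\frac{d}{dr}\big[r\,\Phi(\qq\ast\bar\gb)\big]\leq\Phi(\qq\ast\gb)
\end{gather*}
for any fixed positive pair $\qq$. When these are inserted in $J'$, all terms
containing $\Phi$ cancel against those coming from the lower limits of
integration. Thus $J'\leq-r\,\Sigma$, and
\[
\Phi(\bar\hh(1))+\int_0^1r\,\Sigma\,dr\leq E[\phi(\xi\eta)].
\]

For the last term of (\ref{three}), fix $r$ and put $\rho=r\bar f_0\leq1$ and
$x=\bar f_1/\bar f_0$. The Cauchy--Schwarz inequality gives
$\rho x^2\leq\int_0^rf_0\xi^2\,ds\leq E[\xi^2]$. By (\ref{phi}) the function
$t\mapsto\phi(\sqrt t)$ is convex, so $E[\xi^2]\leq a^2$. Hence
\[
\rho\,\lambda(x)=\frac{2\rho x^2}{1+x^2}\leq\frac{2\rho x^2}{1+\rho x^2}
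\leq\lambda(a).
\]
By (\ref{flow}) and (\ref{split}) we have
$\int_0^1L(g_0,\bar g_0)\,dr=D(Q)-\phi(b)$. This proves the bound with the
first entry of the minimum. The function $\hh$ is symmetric in $f$ and $g$, so
the same argument gives the second.

For general densities put $\theta_n(u)=\min\{n,(\lfloor nu\rfloor+1)/n\}$. Let
$P_n$ and $Q_n$ have the simple densities proportional to $\theta_n(f)$ and
$\theta_n(g)$. The map $\theta_n$ is non-decreasing, so it commutes with
rearrangement. Moreover $\theta_n(u)\to u$, $\theta_n(u)\leq u+1$ and
$\Phi(\pp)\leq p_0\log2$. By dominated convergence every quantity on the right
side of the asserted inequality converges to its value for $P$ and $Q$. Also
$P_n\ast Q_n\to P\ast Q$ in total variation, and divergence is lower
semicontinuous.
\end{proof}

By Example \ref{folded}, Proposition \ref{key} is an equality when $P=Q$ is
uniform on an open subgroup of any index, so the error term cannot be omitted.
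Below one bit it can be absorbed. For $s,t\geq0$ put
\[
M(s,t)=\begin{cases}
\phi\big(\phi^{-1}(s)\,\phi^{-1}(t)\big),&\text{if }s,t\leq\log2;\\
\min\{s,t\},&\text{otherwise.}
\end{cases}
\]
The two formulas agree when $\max\{s,t\}=\log2$. The function $M$ is
non-decreasing in each variable, and by Lemma \ref{MGL} it is concave in each
variable.

\begin{theorem}\label{main}
For any distributions $P$ and $Q$ on a compact group $G$,
\[
D(P\ast Q)\leq M(D(P),D(Q)).
\]
In particular (\ref{mainineq}) holds. If $G$ has a sign character and
$\min\{s,t\}\leq\log2$, then $M(s,t)$ is the maximum of $D(P\ast Q)$ subject to
$D(P)\leq s$ and $D(Q)\leq t$.
\end{theorem}

\begin{proof}
If one of the divergences is at least $\log2$, the inequality is
(\ref{trivial}). Otherwise put $A=\beta(P)<1$ and $B=\beta(Q)<1$. In the
notation of Proposition \ref{key}, we have $a\leq A$ and $b\leq B$ by
(\ref{split}). Lemma \ref{MGL} and Jensen's inequality, applied first to $\eta$
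and then to $\xi$, give
\begin{equation}\label{jensen}
E[\phi(\xi\eta)]\leq E[\phi(\xi b)]\leq\phi(ab).
\end{equation}
Hence $D(P\ast Q)\leq\phi(ab)+\varepsilon$, with $\varepsilon$ given by
(\ref{eps}). If $ab=0$ this bound is zero. If $ab>0$ it is at most $\phi(AB)$
by Lemma \ref{afford}. For the last statement use Example \ref{sign} with
$\phi(A)=\min\{s,\log2\}$ and $\phi(B)=\min\{t,\log2\}$.
\end{proof}

\begin{example}
If $P$ and $Q$ are each within half a bit of the uniform distribution, then
$D(P\ast Q)<0.287$ bit. This holds on $SO(2)$, on $SO(3)$, and on every finite
simple group. On $O(2)$ the value $0.286$ bit is exceeded.
\end{example}

The tensorization argument of Wyner and Ziv \cite{WZ} now applies to any
compact group.

\begin{corollary}
Let $P$ be a distribution on $G^n$ and $Q$ a distribution on $G$, both with
finite divergence. Then
$\frac1nD(P\ast Q^{\otimes n})\leq M\big(\frac1nD(P),D(Q)\big)$.
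\end{corollary}

\begin{proof}
Let $X\sim P$ and $Y\sim Q^{\otimes n}$ be independent, and put $Z_i=X_iY_i$.
Write $D(\cdot\mid\cdot)$ for the mean divergence of a conditional
distribution. Convexity of divergence, Theorem \ref{main} and concavity of $M$
give
\[
D(Z_i\mid Z_{<i})\leq D(Z_i\mid X_{<i},Y_{<i})
\leq M\big(D(X_i\mid X_{<i}),D(Q)\big).
\]
Sum over $i$, and use the chain rule and concavity once more.
\end{proof}

\section{Subgroups of index two\label{SecStab}}

No subgroup was used in the proof of Theorem \ref{main}. We now show that a
nearly extremal pair produces one.

\begin{theorem}\label{stable}
For $A,B\in(0,1)$ there is a constant $K>0$, depending only on $A$ and $B$,
with the following property. Let $P$ and $Q$ be distributions on a compact
group $G$ with densities $f$ and $g$ and biases $A$ and $B$. Suppose that
\[
\delta=\phi(AB)-D(P\ast Q)<1/K .
\]
Then $G$ has a sign character $\chi$, and there are signs
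$e_1,e_2\in\{\pm1\}$ such that
\[
\Vert f-(1+e_1A\chi)\Vert_1+\Vert g-(1+e_2B\chi)\Vert_1\leq K\sqrt\delta .
\]
\end{theorem}

\begin{proof}
We keep the notation of Proposition \ref{key}. All implied constants depend
only on $A$ and $B$, and $\delta\geq0$ is assumed small in terms of $A$ and
$B$.

\emph{The local biases.} Proposition \ref{key} and (\ref{jensen}) give
$D(P\ast Q)\leq3\min\{a^2,b^2\}$. For $\delta\leq\phi(AB)/2$ the point $(a,b)$
therefore lies in the compact rectangle $\mathcal R=[c_0,A]\times[c_0,B]$,
where $c_0=(\phi(AB)/6)^{1/2}$. Let $\kappa_0>1$ be the minimum of $S$ on
$\mathcal R$. By Proposition \ref{key} and Lemma \ref{afford},
\[
\delta\geq\big(\phi(ab)-E[\phi(\xi\eta)]\big)
+(1-1/\kappa_0)\big(\phi(AB)-\phi(ab)\big).
\]
Both terms are non-negative. The second shows that $A-a=O(\delta)$ and
$B-b=O(\delta)$. To use the first, put
\[
W(x)=\phi(ab)+m_b(a)\big(\phi(x)-\phi(a)\big)-\phi(bx),\qquad0\leq x\leq1 .
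\]
Then $W(a)=0$ and $W'(x)=\phi'(x)(m_b(a)-m_b(x))$. By Lemma \ref{MGL} we have
$W(x)>0$ for $x\neq a$, and $W''(a)>0$. Thus $d(x\Vert a)/W(x)$ extends to a
continuous function of $(x,a,b)\in[0,1]\times\mathcal R$, and so it is bounded.
By (\ref{jensen}) we have $E[W(\xi)]=\phi(ab)-E[\phi(\xi b)]\leq\delta$, while
$E[d(\xi\Vert a)]=\phi'(a)(a-E[\xi])$. It follows that $A-E[\xi]=O(\delta)$.
By symmetry $B-E[\eta]=O(\delta)$.

\emph{Bounded approximations.} Let $\gamma:G\to[0,1]$ maximize
$\int\gamma f\,dU$ subject to $\int\gamma\,dU=1/2$, and put
$\sigma=2\gamma-1$. Then $|\sigma|\leq1$, $\int\sigma\,dU=0$ and
$\int\sigma\,dP=\int_0^1f_1\,dr=E[\xi]$. Let $\tilde P$ have density
$1+A\sigma$. Concavity of the logarithm gives
$\log(1+A\sigma)\geq\phi(A)+\phi'(A)(\sigma-A)$, so
\[
D(P\Vert\tilde P)=\phi(A)-\int\log(1+A\sigma)\,dP
\leq\phi'(A)(A-E[\xi])=O(\delta).
\]
In the same way we obtain $\tilde Q$ with density $1+B\tau$ and
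$D(Q\Vert\tilde Q)=O(\delta)$. By data processing,
$D(P\ast Q\Vert\tilde P\ast\tilde Q)=O(\delta)$.

The density of $\tilde P\ast\tilde Q$ is $1+ABv$, where $v=\sigma\ast\tau$
satisfies $|v|\leq1$ and $\int v\,dU=0$. The logarithm of this density is
bounded, so Pinsker's inequality gives
\[
D(P\ast Q)=D(P\ast Q\Vert\tilde P\ast\tilde Q)+\int\log(1+ABv)\,d(P\ast Q)
\leq D(\tilde P\ast\tilde Q)+O(\sqrt\delta).
\]
On $[-1,1]$ the function $u\mapsto(1+ABu)\log(1+ABu)$ has second derivative at
least $A^2B^2/2$. Comparing it with its chord we get
\[
D(\tilde P\ast\tilde Q)\leq\phi(AB)-\frac{A^2B^2}{4}\int(1-v^2)\,dU .
\]
Hence $\int v^2\,dU=1-\theta$ with $0\leq\theta=O(\sqrt\delta)$. We may assume
$\theta<1/2$.

\emph{The character.} This step is the Fourier argument known from linearity
testing \cite{BCHKS}. For an irreducible unitary representation $\pi$ of
dimension $d_\pi$, put $s_\pi=d_\pi\Vert\hat\sigma(\pi)\Vert^2$ and
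$t_\pi=d_\pi\Vert\hat\tau(\pi)\Vert^2$, using the Hilbert--Schmidt norm. This
norm is submultiplicative, so the Plancherel formula gives
\[
\sum_\pi s_\pi\leq1,\qquad\sum_\pi t_\pi\leq1,\qquad
1-\theta\leq\sum_\pi\frac{s_\pi t_\pi}{d_\pi}.
\]
Some $\chi$ therefore has $s_\chi/d_\chi\geq1-\theta>1/2$, which forces
$d_\chi=1$. Since $\sigma$ is real we have $s_{\bar\chi}=s_\chi>1/2$, so
$\bar\chi=\chi$. Since $\int\sigma\,dU=0$, the character $\chi$ is not trivial.
Thus it is a sign character. From $1-\theta\leq t_\chi+(1-s_\chi)$ we get
$t_\chi\geq1-2\theta$. For suitable signs,
\[
\Vert\sigma-e_1\chi\Vert_1=1-\sqrt{s_\chi}\leq\theta,\qquad
\Vert\tau-e_2\chi\Vert_1=1-\sqrt{t_\chi}\leq2\theta .
\]
Pinsker's inequality applied to $D(P\Vert\tilde P)$ and $D(Q\Vert\tilde Q)$
completes the proof.
\end{proof}

\begin{corollary}
Let $P$ and $Q$ have biases $A,B\in(0,1)$. Equality holds in (\ref{mainineq})
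if and only if their densities are $1+e_1A\chi$ and $1+e_2B\chi$ for a sign
character $\chi$ and signs $e_1,e_2$. If $G$ has no open subgroup of index two,
then $D(P\ast Q)\leq\phi(AB)-1/K$, with $K=K(A,B)$ as in Theorem \ref{stable}.
\end{corollary}

\begin{example}
The exponent $1/2$ in Theorem \ref{stable} cannot be increased. Let
$\chi_1,\chi_2$ be the coordinates on $\{\pm1\}^2$. For small $u>0$ take
$f=(1+a\chi_1)(1+u\chi_2)$ with $a>0$ and $\phi(a)+\phi(u)=\phi(A)$, and take
$g=1+B\chi_1$. Then $\delta=\phi(AB)-\phi(aB)=O(u^2)$. On the other hand
$\int f\chi_2\,dU=u$, so $f$ has distance at least $u$ from every density
$1\pm A\chi$.
\end{example}

\section{Rate of convergence\label{SecRate}}

Inequality (\ref{mainineq}) can be iterated without loss, because the family in
Example \ref{sign} is closed under convolution.

\begin{corollary}\label{iterate}
Let $P_1,\dots,P_n$ be distributions on a compact group $G$ with
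$D(P_i)\leq\log2$. Then
\[
D(P_1\ast\dots\ast P_n)\leq\phi\Big(\prod_{i=1}^n\beta(P_i)\Big).
\]
If $G$ has a sign character, the bound is attained for every $n$ and every
choice of the biases.
\end{corollary}

For a continuous right invariant distortion function that is non-negative and
vanishes exactly on the diagonal, the rate distortion functions satisfy
$R_U-D(P)\leq R_P\leq R_U$ \cite[Section 4]{Har}. For $D(P)<\log2$ we therefore
get, at all distortion levels,
\[
0\leq R_U-R_{P^{\ast n}}\leq\phi\big(\beta(P)^n\big)\leq\beta(P)^{2n}\log2 .
\]
We can also say exactly how fast the factors may approach the one bit
threshold. The same series occurs in the work of Lindenstrauss, Meiri and Peres
\cite{LMP} on dynamical entropy of convolutions on the circle.

\begin{corollary}
Let $\varepsilon_i\in(0,\log2)$ for $i\geq1$. The following are equivalent.
\begin{itemize}
\item On every compact group, $D(P_1\ast\dots\ast P_n)\to0$ whenever
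$D(P_i)\leq\log2-\varepsilon_i$ for all $i$.
\item $\sum_i\varepsilon_i/\log(1/\varepsilon_i)=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\beta_i=\phi^{-1}(\log2-\varepsilon_i)\in(0,1)$. By Corollary
\ref{iterate} the first condition holds if and only if $\prod\beta_i=0$, that
is, $\sum(1-\beta_i)=\infty$. The number $\varepsilon_i$ is the binary entropy
of $(1-\beta_i)/2$. Hence the ratio of $1-\beta_i$ to
$\varepsilon_i/\log(1/\varepsilon_i)$ lies between two positive absolute
constants.
\end{proof}

Finally we return to the observation from \cite{Har} that raised our question,
and find its best constant.

\begin{proposition}\label{minor}
Let $P$ and $Q$ be distributions on a compact group with densities $f$ and $g$.
If $D(P)+D(Q)\leq2\phi(A)$ for some $A\in(0,1)$, then $f\ast g\geq1-A^2$. In
particular, if $D(P)<\log 2$ then
\[
\frac{d(P\ast P)}{dU}\geq1-\beta(P)^2 ,
\]
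and this bound is attained in Example \ref{sign}.
\end{proposition}

\begin{proof}
Put $T(x)=\phi'(x)/x$, with $T(0)=1$, and $V(x)=(1-x^2)T(x)^2+2T(x)$. For
$x=\tanh u$ we have $V=(u/\sinh u)^2+2u\coth u$. The derivative with respect to
$u$ is $2\coth u\cdot(1-u^2/\sinh^2u)>0$, so $V$ is strictly increasing on
$[0,1)$. Put $\alpha=1/T(A)$, $\mu=\alpha^2V(A)$, and
\[
\Psi(t,x)=t(1-x^2)+2\alpha\big(\log t+\phi(x)\big)+\frac{\mu}{t},
\qquad t>0,\ 0\leq x\leq1 .
\]
This function tends to infinity, uniformly in $x$, as $t\to0$ or $t\to\infty$.
It therefore attains its minimum at some point $(t,x)$. There
$t^2(1-x^2)+2\alpha t=\mu$. Since
$\partial\Psi/\partial x=2x(\alpha T(x)-t)$, we must have $x<1$. If $x=0$, then
$t\leq\alpha$, which gives $\mu\leq3\alpha^2=\alpha^2V(0)$, a contradiction.
Hence $t=\alpha T(x)$, so $V(x)=V(A)$. The minimum is thus attained at $(1,A)$.

For $p,q\geq0$, not both zero, take $t=(p+q)/2$ and $x=|p-q|/(p+q)$. By
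(\ref{chain}) the inequality $t\,\Psi(t,x)\geq t\,\Psi(1,A)$ reads
\[
pq+\alpha(p\log p+q\log q)+\mu
\geq\frac{p+q}{2}\big(1-A^2+2\alpha\phi(A)+\mu\big),
\]
and this also holds for $p=q=0$. Insert $p=f(y)$ and $q=g(y^{-1}z)$, and
integrate over $y\in G$. We get
$f\ast g(z)+\alpha(D(P)+D(Q))\geq1-A^2+2\alpha\phi(A)$, which proves the first
statement. The second is the case $Q=P$, and is trivial if $P=U$.
\end{proof}

Convolution with a density that is bounded below by $c$ reduces divergence by
the factor $1-c$ \cite{JS,Har}. Even with the best constant from Proposition
\ref{minor}, this method gives a factor $\beta(P)^2$ for every two
convolutions. Corollary \ref{iterate} gives the same factor for each
convolution.

\section{Discussion}

The proof of the inequality in Theorem \ref{main} does not use associativity.
Apart from (\ref{trivial}), it needs only that convolution is bilinear,
preserves non-negativity, multiplies integrals, and satisfies $1\ast g=\int g$
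and $f\ast1=\int f$. The inequality therefore holds when the multiplication
table is any finite Latin square. In this larger class $M(s,t)$ is the least
upper bound on $D(P\ast Q)$, subject to $D(P)\leq s$ and $D(Q)\leq t$, for
\emph{all} $s,t\geq0$. Indeed, for $n\geq2m$ there is a Latin square of order
$n$ with a subsquare of order $m$ \cite{Evans}. After relabelling, the uniform
distribution on the subsquare is idempotent with divergence $\log(n/m)$, and
these values are dense above $\log2$.

For groups our result says nothing beyond (\ref{trivial}) when both divergences
exceed one bit. The only finite divergences of idempotent distributions are the
numbers $\log k$ with $k$ an integer, and we have not determined the worst case
when both divergences lie between $\log k$ and $\log(k+1)$ for some $k\geq2$.
Nor have we found the best bound below one bit for groups without a subgroup of
index two. Theorem \ref{stable} shows that it is smaller than $M$ for non-zero
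divergences, uniformly over all such groups, but the gap comes from a
compactness argument and we have not computed it.

\end{document}
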